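\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Identification of Optimal Policies Associated With Causal Pathways}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for learning treatment policies, including policies that act along chosen causal pathways, usually assume that the responses to all candidate policies are identified. A decision maker needs less, namely to know which policy is best. In this paper, we determine exactly when this can be known. We allow any causal graph with hidden confounders, any choice of pathways, any sets of covariates for the decision rules, any sum of outcomes, and any collection of observational and experimental distributions. We give a polynomial time criterion that is necessary and sufficient for an optimal policy to be identified. When it holds, maximizing an explicit functional of the data yields an optimal policy, even if the value of that policy is not identified. When it fails, there are two positive models that agree on all the data and share no optimal policy. We also characterize when the optimal value is identified. Finally, we show that the problem becomes coNP-hard, already with two outcomes, if rules may read earlier treatments without the covariates on which those treatments were based.
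\end{abstract}

\section{INTRODUCTION}

A dynamic treatment regime is a list of rules, each of which turns recorded characteristics of a patient into a treatment. Backwards induction, value search and G-estimation all aim to recover the best such list from data \cite{murphy,robins}. Nabi, Kanki and Shpitser \cite{nks} extended these methods to rules that act only along some causal pathways. Their example is HIV care, where one may wish to optimize the chemical effect of a drug while adherence behaves as it would under a reference drug. They work in a longitudinal model in which the response to every policy is identified.

Many studies do not have this property. Suppose a reported side effect shares a hidden cause with the choice of first-line therapy. The response to a rule that reads the report is then not identified. This is harmless if the best policy can ignore the report. But the report may be useful to one rule only because of how another rule behaves, and that behavior is itself being optimized. It can also happen that the best policy must read a variable whose distribution is not identified, and is the same whatever that distribution is. So when do the data determine an optimal policy?

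Dawid and Didelez \cite{dd} raised this question for ordinary regimes and studied sufficient conditions. The known complete algorithms concern a different target, the response to an intervention. They cover node interventions \cite{sp}, pathways \cite{shpitser13}, and collections of experiments \cite{lcb,kivva}. The closest result is that of Shpitser and Sherman \cite{ss}, who extended \cite{tian} to path-specific policies. Their algorithm is complete when responses to \emph{all} policies with given inputs are required.

In this paper, we give a complete answer for optimal policies, which covers ordinary regimes as a special case. The difficulty lies in necessity. To show that responses are not identified, one may choose a policy that exposes the confounding. Here the policy is chosen by the optimization. A counterexample must make it strictly best for all rules to cooperate in exposing the confounding, although the rules are free to signal to one another.

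We draw on work on irrelevant observations in decision problems. Inputs are discarded by d-separation in \cite{shachter,ln,zb}. The idea of growing input sets from empty ones is from \cite{mk}, where the guarantee concerns equilibria. Fixing a shared input as a function of other inputs is from \cite{lb}. Rewarding a rule for passing information along is from \cite{vmce,cle}, and perturbing a hidden variable model around the uniform distribution is from \cite{evans}.

The paper is organized as follows. Section~\ref{sec:not} sets up the problem, and Section~\ref{sec:resp} reviews identification of responses. Section~\ref{sec:opt} states the criterion, its completeness, and the hardness result. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\section{NOTATIONS AND PRELIMINARIES}\label{sec:not}

Let $\G$ be a directed acyclic graph (DAG) on observed variables $\mathbf V$ and hidden variables $\mathbf U$, with a fixed topological order. Hidden variables have no parents, as in the usual representation of bidirected edges. The set $\mathbf V$ consists of treatments, covariates (including mediators), and real-valued outcomes. Outcomes have no children, so a reward computed from intermediate variables is drawn as a further child of them.

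A \emph{model} gives each vertex $C$ a finite state space $\mathfrak X_C$, of any size, and a strictly positive kernel $p(x_C\mid\cdot)$ given its parents. Counterfactuals are those of the functional model \cite{pearl}.

A walk may repeat vertices. It is \emph{open given $Z$} if each interior occurrence of a vertex is a collider exactly when the vertex is in $Z$. Two vertices outside $Z$ are d-connected given $Z$ if and only if such a walk joins them \cite{shachter}.

\subsubsection*{Policies Associated With Pathways}

The edges from each treatment into non-treatments are partitioned into \emph{groups}. At most one group of each treatment is held at a known reference value. Every other group is a \emph{decision} $D$, whose children $\ch(D)$ are the heads of its edges. Decisions are ordered like their treatments. An ordinary regime has one group per treatment. In \cite{nks}, the edges into adherence form the reference group.

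Each decision has an input set $S_D$ of covariates that precede it. A \emph{policy} $f$ consists of rules $f_D$ mapping $\mathfrak X_{S_D}$ to values of the treatment. The sets $S_D$ need not be nested. Rules that use the whole history are included, since a rule that reads all earlier covariates can recompute all earlier treatments. A record of an earlier treatment is a covariate like any other.

Under $f$, the non-treatments have joint law $\prod_C p(x_C\mid\cdot)$, where each treatment argument is set to the reference value or to $f_D(x_{S_D})$, according to the group of its edge \cite{ss,nks}. The \emph{value} of $f$ is
\[
J(f)=\sum_{Y}\E[Y(f)],
\]
where $Y$ ranges over outcomes. A policy is \emph{optimal} if it maximizes $J$. Randomized policies are mixtures of these policies and do no better.

\subsubsection*{Data And Identification}

For $T\subseteq\mathbf V$, let $Q[T]=\sum_{\mathbf u}p(\mathbf u)\prod_{V\in T}p(x_V\mid\cdot)$. This is the law of $T$ under all interventions on $\mathbf V\setminus T$. The \emph{data} are $Q[T_s]$ for a given finite list of \emph{sources} $T_s$. An observational study is the source $\mathbf V$, and an experiment on $\mathbf X$ is the source $\mathbf V\setminus\mathbf X$.

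We say that \emph{an optimal policy is identified} if some map from data to policies returns an optimal policy in every model. \emph{The optimal value is identified} if $\max_fJ(f)$ is a function of the data.

\section{IDENTIFYING RESPONSES TO POLICIES}\label{sec:resp}

Let $B=(B_D)$ with $B_D\subseteq S_D$. A \emph{$B$-policy} is one in which each $f_D$ reads only $B_D$. Form the DAG $\G_B$ by deleting the treatments from $\G$ and adding an edge $b\to C$ whenever $b\in B_D$ and $C\in\ch(D)$. We write $\an(\cdot)$ for a set together with its ancestors in $\G_B$, and $\fa(\cdot)$ for its \emph{family}, the set together with its parents in $\G_B$. Put $N_Y=\an(Y)$.

A set of observed vertices is \emph{confounded} if it is connected when vertices with a common hidden parent are regarded as adjacent. The \emph{districts} of a set are its maximal confounded subsets. A \emph{hedge} for $\Delta$ in $T$ is a confounded set $F$ with $\Delta\subsetneq F\subseteq T$, each vertex of which has a directed path in $\G$ to $\Delta$ inside $F$. Call a district $\Delta$ of $N_Y$ \emph{recoverable} if
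\begin{itemize}
\item[(i)] some source $T_s$ contains $\Delta$ and contains no hedge for $\Delta$, and
\item[(ii)] no treatment has edges from two different groups into $\Delta$.
\end{itemize}
These are the hedge and recanting district conditions of \cite{sp,lcb,shpitser13}.

Condition (i) yields $Q[\Delta]$ through two identities of Tian and Pearl \cite{tp}. If $F'\subseteq F$ contains all of its parents in $F$, then $Q[F']=\sum_{x_{F\setminus F'}}Q[F]$. If $F'$ is a district of $F$, then $Q[F']=\prod_{V\in F'}Q[F_{\le V}]/Q[F_{<V}]$, where subscripts denote initial segments in the topological order. Starting from $T_s$, pass alternately to the ancestors of $\Delta$ within the current set and to the district containing $\Delta$. The process ends at $\Delta$ exactly when there is no hedge, so it also tests (i) in polynomial time. Condition (ii) gives a single value at which to evaluate each treatment argument of $Q[\Delta]$.

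For a $B$-policy $f$, define the following functional of the data:
\begin{equation}\label{eq:sur}
\widetilde J(f)=\sum_Y\ \sum_{x_{N_Y\cap\mathbf V}}x_Y\prod_{\Delta}\widetilde Q[\Delta],
\qquad
\widetilde Q[\Delta]=\begin{cases}Q[\Delta]&\text{if $\Delta$ is recoverable,}\\ 1/|\mathfrak X_\Delta|&\text{otherwise.}\end{cases}
\end{equation}
The product is over the districts of $N_Y$, with treatment arguments set by $f$ and the reference values. If all districts are recoverable, summing out the hidden variables shows that $\widetilde J=J$. For $B=S$ and observational data, this is the formula of \cite{ss}.

\section{IDENTIFYING OPTIMAL POLICIES}\label{sec:opt}

The criterion has two stages. The first selects the sets $B_D$. The second selects the districts that can affect which policy is best.

\subsubsection*{Selecting Inputs}

Say that $D$ \emph{serves} $Y$ if it has a child in $N_Y$. Define $\G_B^Y$ like $\G_B$, but with $S_E$ in place of $B_E$ for each decision $E$ that does not serve $Y$. Start with every $B_D$ empty, and repeat the following round for as long as its first step is possible.
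\begin{enumerate}
\item Find an outcome $Y$, a decision $D$ serving $Y$, and a walk in $\G_B^Y$ from $Y$ to $S_D\setminus B_D$ that is open given $B_D$. Take a shortest such walk.
\item For each edge $b\to C$ of the walk that is not in $\G_B$, choose a decision $E$ not serving $Y$ with $b\in S_E$ and $C\in\ch(E)$.
\item Add each such $b$ to the corresponding $B_E$, and add the last vertex of the walk to $B_D$.
\end{enumerate}
The second step accounts for decisions that help only by informing later ones. Each round adds an input and needs only breadth-first searches, so the algorithm runs in polynomial time. From now on, $B$ is the output of any run.

\subsubsection*{The Criterion}

If $D$ serves $Y$, let $\Gamma_D^Y$ consist of $Y$ and the vertices of $N_Y\setminus B_D$ that are d-connected to $Y$ given $B_D$ in $\G_B$. Call a district $\Delta$ of $N_Y$ \emph{relevant} if $\fa(\Delta)$ meets $\Gamma_D^Y$ for some $D$ serving $Y$.

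Our main result is that \emph{an optimal policy is identified if and only if every relevant district is recoverable}. We state the two directions separately.

\begin{thm}\label{thm:sound}
Suppose every relevant district is recoverable. Then in every model, each $B$-policy that maximizes $\widetilde J$ is optimal among all policies.
\end{thm}

\begin{thm}\label{thm:complete}
Suppose some relevant district is not recoverable. Then there are two models, with the same state spaces, reference values and data, such that no policy is optimal in both.
\end{thm}

To prove Theorem~\ref{thm:complete}, we first force the optimal rules to carry random signs along the edges of $\G_B$. The signs are arranged to be independent of all other variables and to have no effect on the mean outcome. We then use them to connect a decision to a perturbation of the district that no source can detect. The same construction settles identification of the optimal value.

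\begin{thm}\label{thm:value}
The optimal value is identified if and only if every district of every $N_Y$ is recoverable.
\end{thm}

\subsubsection*{Consequences For Value Search}

Suppose we have $n$ independent samples from each distribution in the data. If the criterion holds, evaluate (\ref{eq:sur}) at the empirical frequencies and maximize it. There are finitely many $B$-policies, and $\widetilde J$ is continuous in the data. So the result is exactly optimal whenever the frequencies are close enough to their limits, and by Hoeffding's inequality the error probability decays exponentially in $n$.

If the criterion fails, let $2c>0$ be the minimum over policies of the sum of the regrets in the two models of Theorem~\ref{thm:complete}. Samples have the same law in both. Every learning method therefore has expected regret at least $c$ in one of them, at every sample size.

\subsubsection*{Rules That Read Earlier Treatments}

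One could also let $S_D$ contain earlier decisions, read without error and without their inputs. A treatment with no children then counts as a decision too, as in a general influence diagram. This extension admits no efficient criterion unless $\mathrm P=\mathrm{NP}$.

\begin{thm}\label{thm:hard}
Suppose input sets may contain earlier decisions. Deciding whether an optimal policy is identified is coNP-hard, even with two outcomes, one hidden variable and observational data. It is also NP-hard to decide whether there is a model in which removing a given input lowers the optimal value.
\end{thm}

The second statement shows that the criterion for value of information in soluble influence diagrams \cite{vmce} has no polynomial time extension to all influence diagrams, unless $\mathrm P=\mathrm{NP}$.

\section{EXAMPLES}\label{sec:ex}

\subsubsection*{Confounded Adherence}

In the model of \cite{nks}, one hidden variable affects the health measures $W_0,\dots,W_K$, with $Y=W_K$. The districts are $\{W_0,\dots,W_K\}$ and the single adherence variables $\{M_i\}$. All are recoverable from observational data. If the hidden variable also affects some $M_i$, the district of $Y$ violates (ii), and it is relevant because it contains $Y$. By Theorem~\ref{thm:complete}, no collection of experiments on the observed variables then identifies an optimal path-specific policy.

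\subsubsection*{An Extra Input Can Restore Identification}

Let $W_0$, $A_1$ and $A_2$ be the parents of $Y$. Let the side effect $Z$ be a child of $A_1$ that shares a hidden parent with $A_1$. Consider an ordinary regime with observational data, in which the first rule reads $W_0$.

If the second rule reads nothing, an optimal policy is identified. If it reads $Z$, the walk $Y\leftarrow W_0\to Z$ in $\G_B$ adds $Z$ to its inputs. The district $\{Z\}$ is then relevant and has the hedge $\{A_1,Z\}$, so identification fails. If the second rule reads both $W_0$ and $Z$, the walk is blocked and identification holds again. By contrast, enlarging the input sets can never help to identify the responses to all policies.

\subsubsection*{A Known Policy With An Unknown Value}

Let first-line therapy $A_1$ be held at a reference value, and let its only child $W_1$ share a hidden parent with it. Let $W_1$ and $A_2$ be the parents of adherence $M$, and let $W_1,A_2,M$ be the parents of $Y$. We optimize the edge $A_2\to Y$ as a function of $W_1$, with $A_2\to M$ at a reference value. The district $\{W_1\}$ is not recoverable from observational data, but it is not relevant. An optimal policy is identified, and its value is not.

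\section{CONCLUSIONS}\label{sec:con}

We characterized the problems in which data determine an optimal path-specific policy, and gave an objective that recovers one in each such problem. We also showed that the characterization cannot be extended efficiently to arbitrary influence diagrams.

Two cases remain open. Our counterexamples use treatments with many levels, so we have not shown that the criterion is necessary when treatments are known to be binary. And the hardness proof uses two outcomes, so it does not settle the case of a single outcome with directly observed decisions, which is the setting of \cite{cle}.

\section*{Appendix}

Appendix A proves Theorem~\ref{thm:sound}. Appendix B constructs models that force optimal rules to carry information. Appendix C uses them to prove Theorems~\ref{thm:complete} and~\ref{thm:value}, and Appendix D proves Theorem~\ref{thm:hard}.

We use one observation twice. \emph{Every hedge for a district of $N_Y$ contains a treatment.} Otherwise the hedge would be a larger confounded subset of $N_Y$.

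\subsection*{A: Sufficiency Of The Criterion}

The moral graph of an ancestral set joins two vertices if they lie in the family of one of its members. Let $M_Y$ be the moral graph of $N_Y$. If $D$ serves $Y$, then $B_D\subseteq N_Y$. By the moralization criterion for d-separation \cite{ldll}, $\Gamma_D^Y$ is the component of $Y$ in $M_Y-B_D$. Put $K_D^Y=N_Y\setminus\Gamma_D^Y$. A directed path from $K_D^Y$ to $Y$ must meet $B_D$, so
\begin{equation}\label{eq:K}
B_D\subseteq K_D^Y\subseteq\an(B_D)\subseteq N_Y.
\end{equation}
Thus $K_D^Y$ precedes $D$, and every child of $D$ in $N_Y$ lies in $\Gamma_D^Y$.

Let $P\ne\Gamma_D^Y$ be a component of $M_Y-B_D$. Every vertex of $N_Y$ whose family meets $P$ lies in $P\cup B_D\subseteq\an(B_D)$. So $P$ is also a component of the moral graph of $\an(B_D)$ with $B_D$ removed, and this graph does not depend on $Y$. Let $K_D$ be the intersection of the sets $K_D^Y$ over the outcomes served by $D$. It follows that $K_D\setminus B_D$ is a union of sets, the \emph{pockets} of $D$, each of which is a component of $M_Y-B_D$ for every such $Y$.

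A \emph{$K$-policy} lets each $D$ read $K_D$, including any hidden variables in it. Decisions that serve no outcome are constant. Under a $K$-policy, the mean of $Y$ is $\sum_{x_{N_Y}}x_Y\prod_{C\in N_Y}p(x_C\mid\cdot)$.

\begin{lem}\label{lem:reduce}
In any model, for every policy and for every $K$-policy there is a mixture of $B$-policies that gives each outcome the same mean.
\end{lem}

\begin{proof}
\emph{From policies to $K$-policies.} Let $D$ serve $Y$. Consider a directed path in $\G_S$, possibly of length zero, that ends in $S_D$ and meets $N_Y$ exactly in its first vertex $v$. We show that $v\in K_D^Y$, by induction on the position of $D$.

Suppose first that the path lies in $\G_B^Y$. If $v\in\Gamma_D^Y$, appending the path to an open walk from $Y$ to $v$ gives an open walk to $S_D\setminus B_D$, so the algorithm would not have stopped. Otherwise, take the last edge of the path that is not in $\G_B^Y$. It leads from $S_E$ to a child $C$ of an earlier decision $E$ that serves $Y$. By induction, $v\in K_E^Y$. For each $b\in B_E$, the first case applies to the edge $b\to C$ followed by the rest of the path. So the connected set $\Gamma_D^Y$ avoids $B_E$, which gives $\Gamma_D^Y\subseteq\Gamma_E^Y$ and $v\in K_D^Y$.

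Now write each non-treatment as a function of its parents and an independent noise, and let $\omega$ list the noises. Compute $x_{S_D}$ by recursive substitution from these functions and the rules of $f$, stopping at $N_Y$. By the claim and (\ref{eq:K}), this is the same recursion as the one stopping at $\an(B_D)$. It is therefore the same for all $Y$ served by $D$, and it stops only in $K_D$. Applying $f_D$ to the result defines a rule $f_D^\omega$ on $K_D$. Given the noises outside $N_Y$, the law of $N_Y$ under $f$ is its law under $f^\omega$. So the mixture of the policies $f^\omega$ gives every outcome its mean under $f$.

\emph{From $K$-policies to $B$-policies.} Let $D$ be an earliest decision whose rule reads more than $B_D$, and let $P$ be a pocket of $D$. Let $I$ be the set of vertices of $\an(B_D)$ whose family meets $P$, and let $\partial=\fa(I)\setminus P\subseteq B_D$. Any decision $E$ with a child in $I$ precedes $D$, and so reads only $B_E$. Hence
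\[
\prod_{C\in I}p(x_C\mid\cdot)=h(x_\partial)\,q(x_P\mid x_\partial)
\]
for a positive function $h$ and a probability kernel $q$.

Call $E$ a \emph{viewer} if $P\subseteq K_E\setminus B_E$ and the vertices of $\an(B_E)$ whose family meets $P$ are exactly $I$. The decision $D$ is a viewer, and $\partial\subseteq K_E$ for every viewer. Draw a random function $g$ with $g(x_\partial)\sim q(\cdot\mid x_\partial)$ for each $x_\partial$. Let every viewer use $g(x_\partial)$ in place of $x_P$. Rules that read only $B_E$ are unchanged.

An outcome served by no viewer is unaffected. Suppose $Y$ is served by a viewer. Then the vertices of $N_Y$ whose family meets $P$ are exactly $I$, and $P$ is connected in $M_Y$. If $E$ has a child in $N_Y\setminus I$, then $B_E$ avoids $P$, so $P$ lies in one component of $M_Y-B_E$. Either this is a pocket and $E$ is a viewer, or $K_E$ avoids $P$. Thus $\rho=x_Y\prod_{C\in N_Y\setminus I}p(x_C\mid\cdot)$ depends on $x_P$ only through viewers. The new mean of $Y$ is
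\[
\sum_{x_{N_Y\setminus P}}h(x_\partial)\,\rho\big(g(x_\partial),x_{N_Y\setminus P}\big),
\]
and its average over $g$ is the old mean. Once all pockets of $D$ are treated, $D$ reads only $B_D$, and we continue with the next decision.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Join two outcomes if some decision serves both. For $B$-policies and $K$-policies, the connected classes of outcomes depend on disjoint sets of rules. So it suffices to consider one class that is served by at least one decision.

Let $D$ serve $Y$ and $Y'$, and let $\Delta$ be an unrecoverable district of $N_Y$. It is not relevant, so $\fa(\Delta)\subseteq K_D^Y\subseteq N_{Y'}$ by (\ref{eq:K}). Let $\Delta'$ be the district of $N_{Y'}$ containing $\Delta$. A failure of (ii) passes from $\Delta$ to $\Delta'$. So does a failure of (i): a hedge $F$ for $\Delta$ contains a treatment, so $F\cup\Delta'$ is a hedge for $\Delta'$. Thus $\Delta'$ is unrecoverable, and hence not relevant. This gives $\Delta'\subseteq\an(B_D)\subseteq N_Y$, so $\Delta'=\Delta$.

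All outcomes of the class therefore have the same unrecoverable districts. Their families lie in $K=\bigcap_DK_D$, the intersection being over the decisions serving the class. No decision has a child in these districts, since such a child would lie in $\Gamma_D^Y$.

Replace the kernels of their vertices by uniform ones. In this modified model, the value of a $B$-policy for the class is given by the corresponding terms of $\widetilde J$. Under any $K$-policy, the true law of each $N_Y$ is the modified law times one positive function of $x_K$, which does not depend on the policy or on $Y$. Every rule of a $K$-policy reads $x_K$, so the maximization splits into a separate problem for each value of $x_K$. The two models thus have the same maximizers among $K$-policies.

By Lemma~\ref{lem:reduce} in the modified model, a maximizer of $\widetilde J$ among $B$-policies is such a maximizer. By Lemma~\ref{lem:reduce} in the true model, it is optimal.
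\end{proof}

\subsection*{B: Forcing Rules To Carry Information}

A \emph{game} gives each non-treatment a finite state space and each decision a finite action set. Each non-treatment has a positive kernel, whose arguments are its non-treatment parents and the actions of the decisions of which it is a child. The payoff is $u=\sum_Yu_Y$, where $u_Y$ is any real function of the state of $Y$ and the arguments of its kernel. Policies read the sets $S_D$ and are ranked by $\E[u]$.

A game yields a model as follows. Each treatment is uniform on the product of the action sets of its decisions, and each child uses only the factor belonging to its group, if any. Each outcome is a sign with conditional mean $cu_Y$, for a common small $c>0$, and its state in the game is summed out.

Since there are finitely many policies, a policy that is optimal in a game sufficiently close to a given game is optimal in the given game. We use this in the following form.
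\begin{itemize}
\item[(P)] Let a game have a unique optimal policy $f^*$. Add independent uniform coordinates to states, and coordinates with no effect to actions. Then perturb the kernels and the payoff slightly. In every optimal policy of the resulting game, the old action coordinates follow $f^*$.
\end{itemize}
Before the perturbation, this follows by conditioning on the new state coordinates.

A set of games with common state and action spaces is \emph{rigid} if all have the same unique optimal policy $f^*$, and the set contains games with kernels arbitrarily close to uniform. Products of rigid sets are rigid, for suitable choices of factors and payoff weights. To see this, run two games side by side with payoff $u+\lambda u'$. Choose the second game close to uniform, and then $\lambda>0$ small. By (P), the actions of the first game are forced. Its states are then independent noise for the second game, whose actions are therefore forced too.

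A \emph{wire owned by $b$} is a rigid set together with a sign $\alpha(x_b)\in\{\pm1\}$ such that, in each of its games,
\begin{itemize}
\item[(W1)] $\alpha$ has mean zero under the kernel of $b$, for all values of its arguments;
\item[(W2)] under $f^*$, $\E[\alpha h]=\E[\alpha hu]=0$ for every function $h$ of the vertices other than $b$.
\end{itemize}
The wire \emph{passes through $D$} if, under $f^*$, $\alpha$ is a function of the action of $D$. The simplest wire is a \emph{fresh sign}, in which $b$ is a uniform sign and everything else is trivial.

A \emph{wire for the edge} $b\to C$ of $\G_B$ is a fresh sign at $b$ if the edge is in $\G$. Otherwise it is a wire owned by $b$ that passes through a decision with child $C$. In either case the kernel of $C$ can evaluate the sign as long as $f^*$ is followed. We extend the evaluation arbitrarily to other actions.

Each use of a wire below is a separate factor in a product. Write $\E_0$ for expectation in that product under $f^*$, and $u$ for its payoff. Conditioning on the other factors in (W2) gives
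\begin{equation}\label{eq:star}
\E_0[\alpha h]=\E_0[\alpha hu]=0
\end{equation}
whenever $h$ does not involve the coordinate that the wire of $\alpha$ has at its owner.

One round of the algorithm may add inputs to several decisions. The next lemma stops them from agreeing on a different encoding of these inputs. Let $\Xi=(\{\pm1\}^2)^3$, and write $\xi=(\xi^1,\xi^2,\xi^3)$ for the three \emph{blocks} of $\xi\in\Xi$. For a positive function $w$ on $\{\pm1\}^2$ and $\lambda_1,\lambda_2,\lambda_3>0$, put
\[
\kappa(\beta,\xi)=\sum_{i=1}^3\lambda_i\,w(\beta^i)\big(4\,\I(\beta^i=\xi^i)-1\big)=\sum_{k=1}^9\psi_k(\beta)\varphi_k(\xi).
\]
Here the $\varphi_k$ are the three nonconstant monomials of each block, and $\psi_k(\beta)=\lambda_iw(\beta^i)\varphi_k(\beta)$, where $i$ is the block of $\varphi_k$.

\begin{lem}\label{lem:ring}
For each $r\ge1$ there are $w$ and $\lambda_1,\lambda_2,\lambda_3$ with the following property. Among independent pairs $(\xi_j,\beta_j)\in\Xi^2$, $j=1,\dots,r$, with each $\xi_j$ uniform, the mean of $\prod_j\kappa(\beta_j,\xi_{j+1})$, where $\xi_{r+1}=\xi_1$, is maximal only when $\beta_j=\xi_j$ almost surely for all $j$.
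\end{lem}

\begin{proof}
Random maps are mixtures of deterministic ones, so it suffices to prove uniqueness among deterministic maps $\xi_j\mapsto\beta_j$.

Consider first a single block with weight one. Let $P_j$ be the $4\times4$ stochastic matrix of the $j$th map, $W=\diag(w)$, and $H=\mathrm{Id}-\frac14\mathbf 1\mathbf 1^{\top}$. The mean is $\tr\prod_j(P_jWH)$. Since $HP_jH=HP_j$, for $W=\mathrm{Id}$ this equals $\tr(P_1\cdots P_r)-1$. It is maximal exactly when the $P_j$ are permutations whose product is the identity.

Take $w=1+\tau a$, where $a$ has distinct entries with sum zero. For small $\tau$, all maximizers are among these tuples. Permutations commute with $H$, so with $a_j=P_1\cdots P_ja$ the mean is
\[
\tr\prod_j\big((\mathrm{Id}+\tau\diag(a_j))H\big)=3+\frac{\tau^2}{2}\sum_{j<l}\langle a_j,a_l\rangle+O(\tau^3).
\]
The sum is largest only if all $a_j$ equal $a_r=a$, that is, only if every $P_j$ is the identity. Fix a small $\tau>0$.

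For three blocks, take $\lambda_1=1$ and $\lambda_2,\lambda_3$ small. Then every maximizer has $\beta_j^1=\xi_j^1$ for all $j$. Expand the product by choosing a block in each factor. If block 1 is chosen in some factors but not all, there is a $j$ such that factor $j$ uses block 1 and factor $j-1$ (cyclically) uses a block $i\ne1$. Averaging over $\xi_j^i$ kills the term. What remains is a constant plus the same objective for blocks 2 and 3, which is homogeneous in $(\lambda_2,\lambda_3)$. Repeat the argument with $\lambda_3/\lambda_2$ small.
\end{proof}

\begin{lem}\label{lem:wire}
For each decision $D$ and each $b\in B_D$, there is a wire owned by $b$ that passes through $D$.
\end{lem}

\begin{proof}
We use induction on the rounds. In this proof $B$ denotes the sets at the start of a round, so every edge of $\G_B$ has a wire. Let the round use $Y$, $D$ and an open walk ending at $Z$.

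\emph{The closed walk.} Choose a child $C_D$ of $D$ in $N_Y$. Extend the walk by a step $Z\to C_D$ and a directed path in $\G_B$ from $C_D$ to $Y$. Call a step \emph{new} if it is $Z\to C_D$ or an edge of the open walk outside $\G_B$. Let the new steps, in order, have tails $b_1,\dots,b_r=Z$ and decisions $E_1,\dots,E_r=D$. Below, ``collider'' refers to the open walk only.

For $j<r$, the head of the $j$th new step is outside $N_Y$, and so are its descendants in $\G_B^Y$. Since $Y$ and all colliders are in $N_Y$, the closed walk is directed forward from $b_1$ on.

We claim that, among the occurrences that are tails of steps, $E_j$ reads only the occurrence $b_j$. Later occurrences come after $E_j$ in the topological order. If $j<r$ and $E_j$ read an earlier one, we could jump from there to the head of the $j$th new step and obtain a shorter open walk. For $j=r$, earlier non-colliders avoid $B_D$ by openness and avoid $S_D\setminus B_D$ by minimality. This proves the claim, which also shows that the $E_j$ are distinct.

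\emph{The game.} Give each step a \emph{symbol} in $\Xi$, owned by its tail. It consists of six wires for the edge if the step is old, and of six fresh signs if it is new. There is one exception. If the occurrence $b_1$ is also the tail of the preceding step, the first new step reuses the symbol of that step. Write $\xi_j$ for the symbol of the $j$th new step. By the claim, $E_j$ reads the owner of $\xi_j$ and the owner of no other step symbol. Give each collider occurrence a further symbol $t$, made of six wires through $D$. These exist because colliders are in $B_D$. Take the product of all these wires, and give $E_j$ a new action coordinate $\beta_j\in\Xi$.

Use the parameters of Lemma~\ref{lem:ring}. The $k$th \emph{entry} of a step is $\varphi_k$ of its symbol, except at the head of the $j$th new step, where it is $\psi_k(\beta_j)$. Each occurrence on the closed walk, other than an exceptional $b_1$, gets a \emph{link}. This is the sum over $k$ of the product of the $k$th entries of its two steps. At a collider, the $k$th term has the additional factor $\varphi_k(t)$. At $C_D$, the head of the last new step, it has the additional factor $\prod_t\varphi_k(t)$, taken over all colliders.

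Number the links $L_0,\dots,L_n$ in order, with $L_0$ at $Y$. Add $\varepsilon L_0$ to the payoff. For $i\ge1$, multiply the kernel of the vertex of $L_i$ by $1+\varepsilon L_i$. Each such link has mean zero in a symbol that its vertex owns and that occurs in no other link at that vertex. By (W1), the kernels remain normalized.

\emph{The optimum.} For small $\varepsilon>0$, (P) forces the old action coordinates. The expected payoff is then
\[
\E_0\Big[(u+\varepsilon L_0)\prod_{i=1}^n(1+\varepsilon L_i)\Big],
\]
with each $\beta_j$ regarded as a function of $x_{S_{E_j}}$. Consider a term of the expansion that contains $L_i$ but not the cyclically next link, and consider the symbol between the two. If it is not one of the $\xi_j$, no $\beta_j$ depends on its owner. If it is $\xi_j$, only $\beta_j$ does, and $\beta_j$ occurs only in the absent link. In both cases the term vanishes by (\ref{eq:star}). So the expected payoff is $\E_0[u]+\varepsilon^{n+1}\E_0[L_0\cdots L_n]$.

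By (\ref{eq:star}) again, two links joined by a symbol other than the $\xi_j$ must use the same index $k$. The link at $C_D$ and all collider links lie on one such stretch, so the factors $\varphi_k(t)$ cancel. Hence
\[
\E_0[L_0\cdots L_n]=\E_0\prod_{j=1}^r\kappa(\beta_j,\xi_{j+1}).
\]
Condition on all coordinates except those that the wires of each $\xi_j$ have at $b_j$. The pairs $(\xi_j,\beta_j)$ are then independent, and $\xi_j$ is uniform by (W2). By Lemma~\ref{lem:ring} and positivity, the unique optimal policy has $\beta_j=\xi_j$ for all $j$. The product can be taken close to uniform and $\varepsilon$ small, so these games form a rigid set.

\emph{The new wires.} Let $\alpha_j$ be the product of the first signs of the three blocks of $\xi_j$. At the optimum it is a function of the action of $E_j$. Also, $\xi_j$ then occurs in at most two links, and each summand of a link involves only one of its blocks. So every term in the expansion of $\E[\alpha_jh]$ or $\E[\alpha_jh(u+\varepsilon L_0)]$ has a block that occurs only in $\alpha_j$. Such a term vanishes by (\ref{eq:star}), which proves (W2). At most one link at the vertex $b_j$ involves $\xi_j$, so the same argument proves (W1).
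\end{proof}

\subsection*{C: Necessity Of The Criterion}

We first build a perturbation of an unrecoverable district that the data cannot detect. It is a version of the parity constructions of \cite{sp,shpitser13}, combined by inclusion and exclusion over the sources.

\begin{lem}\label{lem:hidden}
Let $\Delta$ be an unrecoverable district of $N_Y$. Let each $V\in\Delta$ own a sign $z_V$, and put $z_\Delta=\prod_{V\in\Delta}z_V$. Let $\chi$ be a further sign, or the constant $1$, that is available to the kernel of some $V_0\in\Delta$. After adding sign coordinates to some vertices, including signs $z_V$ outside $\Delta$, there are factors $1+z_Vm_V$, indexed by $\sigma\in\{-1,0,1\}$, with the following properties.
\begin{itemize}
\item[(a)] Each $m_V$ depends only on the parents of $V$, and on $\chi$ if $V=V_0$. All $m_V$ can be made arbitrarily small.
\item[(b)] For each source $T_s$, the product of the factors over $T_s$, averaged over the new hidden signs, is $1$.
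\item[(c)] Under a policy, the corresponding average for the non-treatments is $1+\sigma\eta\gamma\chi z_\Delta$. Here $\eta>0$ is a constant, and $\gamma\in\{0,1\}$ depends only on new action coordinates. Some constant choice of these gives $\gamma=1$.
\end{itemize}
\end{lem}

\begin{proof}
Suppose (i) fails. For each source $T_s\supseteq\Delta$, choose a hedge $F_s\subseteq T_s$. For each set $I$ of these sources, including the empty set, put $F_I=\Delta\cup\bigcup_{s\in I}F_s$.

Choose a spanning tree of the confounded set $F_I$. For each tree edge, place a new independent uniform sign at a common hidden parent of its ends. Let each vertex of $F_I\setminus\Delta$ select a child in $F_I$ that is closer to $\Delta$. For $V\in F_I$, let $m_{I,V}$ be the product of the tree signs at $V$ and of the signs $z_{V'}$ of the vertices $V'$ that selected $V$. Choose constants $c_{I,V}=\pm\eta^{1/|F_I|}$ whose product over $F_I$ is $(-1)^{|I|}\eta$. Put
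\[
m_V=\sum_{I:\,V\in F_I}c_{I,V}\,m_{I,V},
\]
multiplied by $\sigma\chi$ if $V=V_0$. Small $\eta$ gives (a).

Expand the product of the factors over a set $T$. In each term, every vertex chooses $1$ or an index $I$. The term survives averaging over the tree signs only if each $I$ is chosen by all of $F_I$ or by none of it. All $F_I$ contain $\Delta$, so at most one index is chosen. The signs $z_V$ outside $\Delta$ then occur twice and cancel. The average is
\[
1+\sigma\eta\chi z_\Delta\sum_{I:\,F_I\subseteq T}(-1)^{|I|}
=1+\sigma\eta\chi z_\Delta\,\I(\Delta\subseteq T)\prod_s\big(1-\I(F_s\subseteq T)\big).
\]
This proves (b). Every $F_s$ contains a treatment, so under a policy only $I=\emptyset$ survives. This proves (c) with $\gamma=1$.

Suppose instead that (ii) fails, through edges $A\to C_1$ and $A\to C_2$ in different groups. Give $A$ a new sign coordinate, and let $a_1,a_2$ be its values on these edges. Use the same construction with two indices, both with vertex set $\Delta$, whose constants have products $\eta/2$ and $-\eta/2$. For the second index, include the factor $a_i$ at $C_i$. For $T\supseteq\Delta$ the average is $1+\sigma\eta\chi z_\Delta(1-a_1a_2)/2$, and otherwise it is $1$. In every source $a_1=a_2$, which gives (b). At least one of the two groups is a decision, which gives (c) with $\gamma=\I(a_1\ne a_2)$.
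\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\Delta$ be an unrecoverable district of $N_Y$, let $D$ serve $Y$, and let $v\in\Gamma_D^Y\cap\fa(V_0)$ with $V_0\in\Delta$. Take a walk in $\G_B$ from $Y$ to $v$ that is open given $B_D$, and append $v\to V_0$ if $v\ne V_0$. The tails of its steps are outside $B_D$. Since the algorithm has stopped, they are outside $S_D$.

\emph{The models.} We take a product of wires, as provided by Lemma~\ref{lem:wire}, and attach links. Each link $L$ is now a product of signs, and it multiplies the kernel of its vertex by $1+\varepsilon L$.

Give each step of the walk a wire. Each interior occurrence gets as link the product of the signs of its two steps, times a fresh sign if it is a collider. Let $\chi_0$ and $\chi$ be the signs of the first and last steps. If the walk has no steps, let both be the same fresh sign at $Y$.

A \emph{relay} on a directed path gives each vertex a sign. This is a wire for the outgoing edge or, at the last vertex, a fresh \emph{terminal} sign. Each vertex after the first gets as link its own sign times the previous one. For each $V\in\Delta$, take a directed path in $\G_B$ from $V$ to $Y$, cut it at its first vertex in $S_D\cup\{Y\}$, and put a relay on it. Let $z_V$ be the first sign of this relay. Also put a relay on a directed path from a child $C_D$ of $D$ to $Y$. Give $D$ a new action sign $\beta$, and give $C_D$ the link $L_\beta$, equal to $\beta$ times the first sign of this last relay.

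Let $R$ be the product of $\chi_0$ and all terminal signs at $Y$, and add $\varepsilon R$ to the payoff. Finally, multiply the kernels, including the uniform kernels of the treatments, by the factors of Lemma~\ref{lem:hidden}. Every factor at a vertex contains a sign owned by that vertex and occurring in no other factor there, so the kernels are normalized by (W1). We obtain three models, indexed by $\sigma$. The tree signs occur only in the factors of Lemma~\ref{lem:hidden}, and nothing else depends on $\sigma$. By part (b), the models have the same data.

\emph{Their optimal policies.} Take $\varepsilon$ and the $m_V$ small. By (P), the optimal policies of all three models lie in the class $\mathcal F$ of policies that follow $f^*$ on the wires. On $\mathcal F$, part (c) shows that the expected payoff is
\[
J_\sigma=\E_0\Big[(u+\varepsilon R)(1+\sigma\eta\gamma\chi z_\Delta)\prod_L(1+\varepsilon L)\Big]=J_0+\sigma\Phi.
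\]

We claim that $J_0$ is constant on $\mathcal F$. Only the terms containing $L_\beta$ can depend on the policy. In such a term with the factor $u$, follow the relay from $C_D$ to its first absent link or to its end. This finds a sign that occurs once and whose owner comes after $D$. In such a term with the factor $R$, follow the walk from $Y$ to its first absent link or to its end. This finds a sign that occurs once and whose owner is outside $S_D$. Both kinds of term vanish by (\ref{eq:star}).

Next, $\Phi$ is not constant on $\mathcal F$. Choose constant coordinates with $\gamma=1$. Let $\beta^0$ be the product of the collider signs and of the terminal signs in $S_D$, all of which $D$ reads. The values of $\Phi$ at $\beta=\beta^0$ and at $\beta=-\beta^0$ differ by twice the sum of the terms containing $L_\beta$, evaluated at $\beta^0$. Those with the factor $u$ vanish as before. Each of the others is a positive multiple of the mean of a monomial in independent uniform signs, and so is nonnegative. In the term containing all links, every sign occurs exactly twice, so that term is positive.

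A policy optimal for both $\sigma=1$ and $\sigma=-1$ would both maximize and minimize $\Phi$ on $\mathcal F$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
If every district is recoverable, then $\widetilde J=J$ on $B$-policies, and its maximum is the optimal value by Lemma~\ref{lem:reduce}.

Otherwise, let $\Delta$ be an unrecoverable district of $N_Y$. Repeat the construction above with no walk, with no $\beta$ or its relay, and with $\chi_0=\chi=1$. Let the relays from $\Delta$ run all the way to $Y$. Then $J_0$ is constant on $\mathcal F$. For constant $\gamma=1$, the terms of $\Phi$ with the factor $u$ vanish, since each relay leaves a sign that occurs once. The other terms are nonnegative, and the one containing all links is positive. So the optimal value is larger for $\sigma=1$ than for $\sigma=0$, while the data agree.
\end{proof}

\subsection*{D: Hardness}

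\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from satisfiability of a formula in conjunctive normal form with $k$ clauses.

\emph{The graph.} For each Boolean variable, create a \emph{module} with a root covariate $W$ and five decisions. The decisions $A^1$ and $A^2$ read $W$, $A^3$ reads $(A^1,A^2)$, $A^4$ reads $(A^1,A^3)$, and $A^5$ reads $(A^3,A^4)$. The positive literal has \emph{view} $(A^1,A^4)$ and \emph{target} $A^3$. The negative literal has view $(A^2,A^3)$ and target $A^5$. The parents of the outcome $Y_0$ are all the covariates $W$ and all targets.

Create covariates $X_1,\dots,X_{k+1}$. All are roots except $X_1$, whose parents are a treatment $A_0$ held at a reference value and a hidden variable shared with $A_0$. For each literal $\ell$ of clause $j$, create a covariate $Z_{j\ell}$ whose parents are $X_j$ and the target of $\ell$. Also create a decision $D_{j\ell}$ that reads $Z_{j\ell}$ and the view of $\ell$. The parents of the covariate $C_j$ are $X_{j+1}$ and the decisions $D_{j\ell}$. A final decision $D^*$ reads $X_1$, all $C_j$, and all module decisions. The parents of the outcome $Y_1$ are $D^*$, $X_{k+1}$ and all targets.

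\emph{Unsatisfiable formulas.} Fix a model and an optimal policy. Consider one module, and hold fixed all rules except those of $A^1$ and $A^2$. Given $W$, the mean of $Y_0$ depends on $(A^1,A^2)$ only through $(A^3,A^5)$. Given $(A^1,A^2)$, the mean of $Y_1$ does not depend on $W$. So among the pairs $(A^1,A^2)$ that lead to the same $(A^3,A^5)$, we may assume that only one is used. Arrange this in each module in turn.

Form the bipartite graph on the values of $A^1$ and of $A^3$, with one edge for each used pair. It has no parallel edges, since $(A^1,A^3)$ determines $A^5$. Let $n_2$ and $n_4$ be the numbers of values of $A^2$ and $A^4$. Degrees on the $A^1$ side are at most $n_2$. Edges at one value of $A^3$ have distinct values of $A^5$, so degrees on that side are at most $n_4$. By K\"onig's theorem \cite{konig}, the edges of a bipartite graph of maximum degree $d$ can be properly colored with $d$ colors. Here $\max(n_2,n_4)$ colors suffice. A color and either endpoint determine the edge, and hence all five actions.

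If $n_4\ge n_2$, let $A^4$ output the color and call the variable false. Otherwise let $A^2$ output the color and call the variable true. Every rule that reads the changed decision also reads an endpoint, so it can recover the old action and behave as before. The policy remains optimal, and now the view of each false literal determines its target.

Some clause $j$ has only false literals. Fix the values of $X_1,\dots,X_j$, and the noises of the $Z_{i\ell}$ with $i\le j$ and of the $C_i$ with $i<j$. Then $D_{j\ell}$ can compute $Z_{j\ell}$ from its view, and $D^*$ can compute $X_1,C_1,\dots,C_{j-1}$ from the module decisions. The fixed quantities affect the outcomes in no other way. So the optimal value is an average of values of policies in which $D_{j\ell}$ and $D^*$ ignore these inputs, and one of those policies is optimal. In particular, removing $X_1$ from $S_{D^*}$ never lowers the optimal value.

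The values of policies of this form, for any $j$, do not involve the kernel of $X_1$. All the kernels they do involve are observed conditional distributions. Maximizing over these policies therefore identifies an optimal policy.

\emph{Satisfiable formulas.} Fix a satisfying assignment and one true literal in each clause, and write $Z_j,D_j$ for its vertices. Give the other $Z_{j\ell},D_{j\ell}$ a single state. Give a single state also to $A^1,A^4,A^5$ in the module of a true variable, and to $A^2,A^3$ in that of a false variable. Give the remaining decisions of a module the state space of its $W$. True literals now have constant views, and their targets can copy $W$. Let $Y_0$ penalize any failure to copy so heavily that every optimal policy copies.

What remains is a problem of the kind in Section~\ref{sec:not}. Its outcome is $Y_1$, the targets act as root covariates with arbitrary state spaces and laws, and $D_j$ reads only $Z_j$. Let $B$ be the output of the algorithm for this problem, and let $G_j$ be the target that is a parent of $Z_j$. We argue by downward induction on $j$. The walk
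\[
Y_1\leftarrow X_{k+1}\to C_k\leftarrow Z_k\leftarrow X_k\to\cdots\to C_j
\]
is open given $B_{D^*}$, so $C_j\in B_{D^*}$ and $D_j$ serves $Y_1$. The walk $Y_1\leftarrow G_j\to Z_j$ then gives $Z_j\in B_{D_j}$. Continuing the first walk gives $X_1\in B_{D^*}$, and the walk $Y_1\leftarrow G_1\to Z_1\leftarrow X_1$ gives $X_1\in\Gamma_{D_1}^{Y_1}$.

So the district $\{X_1\}$ is relevant, and it has the hedge $\{A_0,X_1\}$. Take the two models of Theorem~\ref{thm:complete}. In each module, give $W$ and, independently, the natural value of the nontrivial target the law of the corresponding root. Let the other module treatments be uniform. This yields two models of the full problem with the same observed law and no common optimal policy. In the same way, Lemma~\ref{lem:wire} yields a model in which every optimal rule for $D^*$ depends on $X_1$.

Thus an optimal policy is identified exactly when the formula is unsatisfiable, and removing $X_1$ from $S_{D^*}$ can lower the optimal value exactly when it is satisfiable.
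\end{proof}

\end{document}
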